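# Error Estimation for the Optimal Filter: A Particle Lower Bound and Its Tightness over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract—The error of a particle filter is a Monte Carlo error plus the error of the conditional mean. Liu and Spall estimated the covariance of the first part and asked for a bound on the second. We obtain one from a particle filter that simulates its observations from its own particles. In every state-space model with an observation density and finite second moments, its expected sample covariance lies below the optimal error covariance, and converges to it as the number $m$ of particles grows. Our main results concern long horizons. For stationary models, the convergence is uniform in time if and only if the conditional mean forgets the initial state. For exponentially detectable Lipschitz systems in dimension $n$, with additive, exponentially tailed noises and a process noise density that is locally bounded below, the gap is $O((\log m)^{n+3}/m)$ uniformly in time. The dynamics may be unstable, and the power of $m$ is optimal. For these systems, a particle filter restarted around any predictor with uniformly exponential error tails has excess mean square error $O((\log m)^{2n+3}/m)$, uniformly in time.**

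**Index Terms—particle filter, error estimation, Bayesian lower bound, detectability, filter stability**

## I. Introduction

In [1], Liu and Spall estimate the covariance of the Monte Carlo error of the particle filter (PF). They close by asking for a bound on the rest of the error, and for the relation between the two. This paper addresses both questions.

The discrete time state-space model is

$$x_{k+1}=f_k(x_k,w_k),\qquad z_k=h_k(x_k,v_k),\tag{1}$$

with states $x_k\in\mathbb R^n$, observations $z_k$ and independent noises. Let $\hat x_T$ be the PF estimate and $\bar x_T=E[x_T|z_{1:T}]$. The decomposition used in [1], [2] is

$$\hat x_T-x_T=(\hat x_T-\bar x_T)+(\bar x_T-x_T).\tag{2}$$

The first part is asymptotically normal as the number of particles grows [2], [3]. The second part does not depend on the particles. Its covariance $P_T$ is the smallest error covariance that any filter can have. Simulating a filter bounds $P_T$ from above. To know whether that filter is close to optimal, one also needs a tight bound from below.

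The standard lower bound is the posterior Cramér–Rao bound of Tichavský, Muravchik and Nehorai [4], which can be evaluated with particles [5]. It requires smooth densities, and it can be loose even for scalar linear models [6]. Sequential Weiss–Weinstein bounds [7] need less smoothness but have no general guarantee of tightness. We know of no earlier lower bound that holds in every model and is proved to approach $P_T$ uniformly in time for unstable non-linear systems.

The long-run behavior of the PF [8] has a large literature. Del Moral and Guionnet [9] proved uniform convergence for strongly mixing signals. Van Handel [10] proved time-average consistency for ergodic signals under a tightness condition. Non-compact state spaces are treated under drift or local mixing conditions in [11]–[13]. The results for non-ergodic non-linear signals known to us [14]–[16] assume, roughly, that one observation locates the whole state. We assume detectability instead.

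Our construction uses known ideas. Inserting a given trajectory into a PF is the conditional PF of Andrieu, Doucet and Holenstein [17]. Simulated states serve as exact posterior samples in [18], [19], where they give bounds on likelihoods and entropies. Drawing observations from the particles is common in planning [20]. The inequality in Theorem 1 follows quickly from these ideas. The main contribution is the long-horizon analysis in Theorems 2–4.

Section II states the problem. Section III gives the estimator, the results and their proof. Three lemmas and some complements are in the appendix.

## II. Problem Statement

### A. Particle Filter

Let $\mu_1$ be the law of $x_1$, and let $M_k(x_k,\cdot)$ be the law of $x_{k+1}$ given $x_k$. Throughout, $z_k$ has a finite density $g_k(\cdot|x_k)$ with respect to a fixed $\sigma$-finite measure, and $E|x_k|^2<\infty$. We use the bootstrap PF with $m\ge2$ particles.

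**Update:** independently for $i=1,\dots,m$, choose the parent $A_k^i=j$ with probability $W_{k-1}^j$, and draw $\xi_k^i\sim M_{k-1}(\xi_{k-1}^j,\cdot)$. At $k=1$, draw from $\mu_1$, with no parent.

**Reweight:** set $W_k^i=g_k(z_k|\xi_k^i)/\sum_jg_k(z_k|\xi_k^j)$. Use equal weights if the denominator is zero.

The cloud $\mathcal C_k$ is the list of the pairs $(A_k^i,\xi_k^i)$. For $k\ge2$, a new particle has conditional law $\mu_k=\sum_jW_{k-1}^jM_{k-1}(\xi_{k-1}^j,\cdot)$. The outputs are

$$\hat x_T=\sum_iW_T^i\xi_T^i,\qquad \hat P_T=\sum_iW_T^i(\xi_T^i-\hat x_T)(\xi_T^i-\hat x_T)^\top.\tag{3}$$

The symbols $E$ and $\Pr$ average over the states, the observations and the random numbers of the filter.

### B. Error Decomposition

Write $e_T=x_T-\bar x_T$ and $P_T=E[e_Te_T^\top]$. Given the data, the two parts of (2) are independent and $e_T$ has mean zero. Hence the total error matrix satisfies

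$$U_{m,T}:=E[(\hat x_T-x_T)(\hat x_T-x_T)^\top]=P_T+E[(\hat x_T-\bar x_T)(\hat x_T-\bar x_T)^\top].\tag{4}$$

The same holds for every randomized estimator. For fixed data and horizon, under moment conditions [2], [3],

$$\sqrt m\,(\hat x_T-\bar x_T)\xrightarrow{\rm dist}N(0,\Sigma),\qquad \Sigma=\Sigma(z_{1:T}).\tag{5}$$

Let $\varphi_s(x)=E[x_T|x_s=x,z_{s:T}]$. This function does not depend on the law of $x_s$, and $\varphi_s(x_s)=E[x_T|x_{1:s},z_{1:T}]$. The reduction in error from learning $x_s$ is

$$\delta_{s,T}=E|\varphi_s(x_s)-\bar x_T|^2\quad(1\le s\le T),\qquad \delta_{0,T}=0.\tag{6}$$

### C. Detectable Systems

Theorems 3 and 4 use the following conditions, with constants $K\ge1$ and $0<\rho<1$.

**(A1)** $x_{k+1}=f_k(x_k)+w_k$ and $z_k=h_k(x_k)+v_k\in\mathbb R^d$. The maps $f_k,h_k$ are $K$-Lipschitz. The variables $x_1,w_1,v_1,w_2,\dots$ are independent.

**(A2)** The noise densities satisfy $p_k^w(u)\le Ke^{-|u|/K}$ and $p_k^v(u)\le Ke^{-|u|/K}$. For each $D$ there is $\kappa_D>0$ with $p_k^w(u)\ge\kappa_D$ for all $k$ and $|u|\le D$. Also, $Ee^{|x_1-a|/K}\le e^r$ for some $a\in\mathbb R^n$ and $r\ge1$.

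**(A3)** For any two solutions $x,x'$ of the state equation, with arbitrary inputs $w,w'$, and all $s\le k$,

$$|x_k-x_k'|\le K\rho^{k-s}|x_s-x_s'|+K\sum_{j=s}^{k-1}\rho^{k-j}\big(|w_j-w_j'|+|h_j(x_j)-h_j(x_j')|\big).\tag{7}$$

Condition (A3) is the exponential form of incremental input/output-to-state stability, a standard notion of non-linear detectability [21]. It holds for every detectable time-invariant linear system. It also holds for the chaotic Lozi map $f(y_1,y_2)=(1-1.7|y_1|+y_2,\ 0.5y_1)$ when only $y_1$ is observed. No differentiability is assumed, and the observation noise may be uniform.

Below, $C,C_1,C_2$ denote constants that depend only on $K,\rho,n,d$ and $(\kappa_D)$. We put $\ell=r+\log m$. A *predictor* is a function $c_k$ of $z_{1:k-1}$ with values in $\mathbb R^n$.

## III. Estimator of $P_T$

### A. Computable form

Run the PF without data, and add one step between updating and reweighting.

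**Observe:** choose $I_k$ uniformly from $\{1,\dots,m\}$, and draw $z_k\sim g_k(\cdot|\xi_k^{I_k})$.

We call this the *self-driven* filter, and write $E^*$ for expectation under it. Define

$$L_{m,T}=E^*[\hat P_T],\qquad \Delta_{m,T}=\operatorname{tr}(P_T-L_{m,T}).\tag{8}$$

One run costs about as much as one PF run. Averaging $\hat P_T$ over independent runs estimates $L_{m,T}$ without bias.

### B. Results

**Theorem 1.** *In every model of Section II-A, for all $m$ and $T$,*

$$P_T-L_{m,T}=E^*[(\hat x_T-\bar x_T)(\hat x_T-\bar x_T)^\top]\succeq0.\tag{9}$$

*For fixed $T$, $L_{m,T}\to P_T$ as $m\to\infty$.*

**Theorem 2.** *Suppose that $M_k$ and $g_k$ do not depend on $k$, and that $\mu_1$ is stationary. Then $\delta_\infty=\lim_T\delta_{1,T}$ exists, and*

$$\lim_{m\to\infty}\ \sup_T\Delta_{m,T}=\delta_\infty.$$

Thus the bound is uniformly tight exactly when knowledge of the initial state eventually becomes useless. By [22], this holds if the signal is ergodic in total variation and $g>0$.

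The next two theorems allow time-varying and unstable systems.

**Theorem 3.** *Assume (A1) and (A2).*

*(a) If some predictors $c_k$ have uniformly integrable squared errors $|x_k-c_k|^2$, then $\sup_T\Delta_{m,T}\to0$.*

*(b) If (A3) holds, then for all $m\ge2$,*

$$\sup_T\Delta_{m,T}\le C\ell^{\,n+3}/m.\tag{10}$$

Under these conditions the ordinary PF can lose the state, so that $U_{m,T}$ is unbounded in $T$ (Appendix C). For a matching upper bound we therefore use a *restarted* PF, built from predictors $c_k$, a radius $R$ and a period $N$.

A PF is launched at each time $s=1,N+1,2N+1,\dots$ and runs for $2N$ steps. The first starts from $\mu_1$. The others start from the uniform law on the ball $B(c_s,R)$. At time $T$, the estimate $\check x_T$ is the output of the oldest running filter, projected onto $B(c_T,R)$. At most $2m$ particles are in use at any time.

**Theorem 4.** *Assume (A1)–(A3).*

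*(a) For all $b>0$, $m$ and $T$, the ordinary PF satisfies*

$$E\min(|\hat x_T-\bar x_T|^2,\,b)\le C(\ell^{\,n+3}+bT\ell^{\,n})/m.\tag{11}$$

*(b) Let predictors with $\sup_kEe^{|x_k-c_k|/K}\le K$ be given. There is $C_2$ such that, with $R=2K\log m$ and $N=\lceil C_2\log m\rceil$,*

$$\sup_TE|\check x_T-\bar x_T|^2\le C(\log m)^{2n+3}/m.\tag{12}$$

After enlarging $K$, such predictors exist by Lemma 5. A crude one is enough, for instance a stable Luenberger observer in the linear case.

Let $\check U_{m,T}$ be the total error matrix of $\check x_T$. Under the conditions of Theorem 4(b), equations (4), (10) and (12) give

$$L_{m,T}\preceq P_T\preceq\check U_{m,T},\qquad \sup_T\operatorname{tr}(\check U_{m,T}-L_{m,T})\le C(\log m)^{2n+3}/m.\tag{13}$$

Both ends can be simulated. They enclose the covariance of the second part of the error, and their difference bounds the mean square of the first part.

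The last result links the two parts through the matrix $\Sigma$.

**Proposition 1.** *Fix $T$, and suppose that (5) holds for almost every $z_{1:T}$. Then $\liminf_m m\Delta_{m,T}\ge E\operatorname{tr}\Sigma$. If, in addition, the states are bounded and the $g_k$ lie between two positive constants, then*

$$L_{m,T}=P_T-\frac{E\Sigma}{m}+o(m^{-1}),\qquad U_{m,T}=P_T+\frac{E\Sigma}{m}+o(m^{-1}).$$

So the power of $m$ in (10) cannot be improved. Appendix C shows that the logarithmic factor cannot be replaced by a constant.

### C. Proof

We first realize the self-driven filter in another way. Draw $(x_{1:T},z_{1:T})$ from the model, and draw independent uniform slots $I_k$. Run the PF on these data, but after each update overwrite the pair in slot $I_k$ by $(I_{k-1},x_k)$. At $k=1$, overwrite only the position. We call this the *planted* filter. Put

$$\mathcal H_k=\sigma(\mathcal C_{1:k},z_{1:k}),\qquad \mathcal G_k=\sigma(\mathcal C_{1:k},z_{1:T}).$$

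The slots are not included in these $\sigma$-fields.

Let $\beta_k(x)$ be the density of $z_{k:T}$ given $x_k=x$, evaluated at the data. Define

$$\omega_k(x)=\frac{\beta_k(x)}{\int\beta_k\,d\mu_k},\qquad \nu_k(dx)=\omega_k(x)\mu_k(dx),\qquad \bar\omega_k=\frac1m\sum_i\omega_k(\xi_k^i).$$

Set $\omega_k\equiv1$ if the denominator is zero or infinite. For the planted filter this has probability zero. The following is a sequential form of the construction in [17].

**Lemma 1.** *The planted filter has these properties.*

*(i) Given $\mathcal H_{k-1}$, the cloud $\mathcal C_k$ has the law of an ordinary update, and $I_k$ is uniform and independent of it.*

*(ii) Given $\mathcal H_k$, the slot $I_k$ equals $i$ with probability $W_k^i$.*

*(iii) Given $\mathcal G_{k-1}$, the pair $(\mathcal C_k,I_k)$ has density $\omega_k(\xi_k^{I_k})$ with respect to its law in (i).*

*Proof.* The variables $\mathcal C_{1:k},I_{1:k}$ are functions of $x_{1:k}$, $z_{1:k-1}$ and independent random numbers. So, given them and $z_{1:k-1}$, the future $(z_{k:T},x_{k+1:T})$ follows the model started from $x_k=\xi_k^{I_k}$. Call this property (F).

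Statement (i) is clear for $k=1$. If (ii) holds at time $k-1$, then by (F) the planted pair $(I_{k-1},x_k)$ has the law of an ordinary pair given $\mathcal H_{k-1}$. It is conditionally independent of the ordinary draws and of $I_k$. This proves (i) at time $k$. By (F) and Bayes' rule, conditioning on $z_k$ gives (ii), and conditioning on $z_{k:T}$ gives (iii). ∎

By (i) and (F), the clouds and observations of the planted filter have the same joint law as those of the self-driven filter. From now on $E^*$ refers to the planted filter. Under it, $(x_{1:T},z_{1:T})$ keeps its model law. Define

$$\varepsilon_k=E^*\min\{1,\omega_k(x_k)/m\},$$

which depends on $m$ and $T$.

**Lemma 2.** *In every model the following hold.*

*(a) For $0\le s<T$ and $R>0$,*

$$\Delta_{m,T}\le\delta_{s,T}+4R^2\sum_{k=s+1}^T\varepsilon_k+4(T-s)\,E(|e_T|^2-R^2)_+.\tag{14}$$

*(b) If $0\le F\le b$ is a function of the clouds and the data, then*

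$$EF\le4E^*F+32\,b\sum_{k=1}^T\varepsilon_k.\tag{15}$$

*(c) If $q(z_{1:T})\ge0$ satisfies $\int q\,dz_{k:T}\le S$ for all $z_{1:k-1}$, then*

$$\varepsilon_k\le S/m+\Pr(\beta_k(x_k)>q).\tag{16}$$

The right side of (16) does not involve the particles. For this reason we never need a stability estimate for the particle system itself. The Jensen step in (a) is the one used in [23], and the truncation of the weights follows [24].

*Proof of (9) and of (a).* By Lemma 1(ii), $\hat x_T$ and $\hat P_T$ are the conditional mean and covariance of $x_T$ given $\mathcal G_T=\mathcal H_T$. The law of total covariance gives (9).

The martingale $y_k=E^*[x_T|\mathcal G_k]$ runs from $y_0=\bar x_T$ to $y_T=\hat x_T$. Thus

$$\Delta_{m,T}=E^*|y_s-y_0|^2+\sum_{k=s+1}^TE^*|y_k-y_{k-1}|^2.$$

By (F), $y_k=E^*[\varphi_k(x_k)|\mathcal G_k]$ for $k\ge1$. So the first term is at most $\delta_{s,T}$.

Now condition on $\mathcal G_{k-1}$ and drop the index $k$. By Lemma 1(iii), the true state has law $\nu$, and the cloud has density $\bar\omega$ with respect to an ordinary update. Given the cloud too, the true state is $\xi^i$ with probability proportional to $\omega_i=\omega(\xi^i)$. The mean conditional variance of $\varphi$ that remains after seeing the cloud is therefore

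$$\frac{m-1}{2}\int\frac{\omega_1\omega_2\,|\varphi(\xi^1)-\varphi(\xi^2)|^2}{\omega_1+\dots+\omega_m}\,d\mu^{\otimes m}
\ \ge\ \frac12\iint\frac{(m-1)|\varphi(x)-\varphi(x')|^2}{\omega(x)+\omega(x')+m-2}\,\nu(dx)\nu(dx').$$

Here we applied Jensen's inequality to $\omega_3,\dots,\omega_m$, which have mean one.

Subtract this from the variance $\frac12\iint|\varphi(x)-\varphi(x')|^2\,d\nu\,d\nu$ before seeing the cloud. For $t>0$ we have $(t-1)/(t+m-2)\le\min(1,t/m)$. By symmetry,

$$E^*[|y_k-y_{k-1}|^2\,|\,\mathcal G_{k-1}]\le\iint|\varphi(x)-\varphi(x')|^2\min\{1,\omega(x)/m\}\,\nu(dx)\nu(dx').$$

With $\psi=(|\varphi-\bar x_T|^2-R^2)_+$, we have

$$|\varphi(x)-\varphi(x')|^2\le4R^2+2\psi(x)+2\psi(x').$$

Since $\varphi_k(x_k)-\bar x_T$ is a conditional expectation of $e_T$, Jensen's inequality gives $E^*\psi(x_k)\le E(|e_T|^2-R^2)_+$. This proves (14).

*Proof of (b).* The data have the same law for both filters. By Lemma 1(iii), $\Lambda_k=\bar\omega_1\cdots\bar\omega_k$ is the density on $\mathcal G_k$ of the planted law with respect to the ordinary law. Under the ordinary law it is a martingale with $\Lambda_0=1$. Put

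$$\eta_k=1-E[\sqrt{\bar\omega_k}\,|\,\mathcal G_{k-1}]=\tfrac12E[(\sqrt{\bar\omega_k}-1)^2|\mathcal G_{k-1}].$$

Write $\bar\omega_k-1=Y_1+Y_2$, where $Y_1$ and $Y_2$ are the centered sample means of $\omega_k1_{\{\omega_k\le m\}}$ and $\omega_k1_{\{\omega_k>m\}}$. Then

$$(\sqrt{\bar\omega_k}-1)^2\le\min\{(Y_1+Y_2)^2,|Y_1+Y_2|\}\le4Y_1^2+2|Y_2|.$$

The conditional mean of $Y_1^2$ is at most $m^{-1}\int_{\omega_k\le m}\omega_k\,d\nu_k$. That of $|Y_2|$ is at most $2\nu_k(\omega_k>m)$. Hence $\eta_k\le2\int\min(1,\omega_k/m)\,d\nu_k$, and $E^*\eta_k\le2\varepsilon_k$.

Let $\tau$ be the first $k$ with $\Lambda_k<1/4$, or $T$ if there is none. For $k\le\tau$ we have $\sqrt{\Lambda_{k-1}}\le2\Lambda_{k-1}$. Therefore

$$E(\sqrt{\Lambda_\tau}-1)^2=2(1-E\sqrt{\Lambda_\tau})=2\sum_kE[1_{\{k\le\tau\}}\sqrt{\Lambda_{k-1}}\,\eta_k]\le8\sum_k\varepsilon_k.\tag{17}$$

It follows that $\Pr(\min_k\Lambda_k<1/4)\le32\sum_k\varepsilon_k$. Now (15) follows from $F\le4\Lambda_TF+b1_{\{\Lambda_T<1/4\}}$.

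*Proof of (c).* For the planted filter, $z_{k:T}$ has density $\int\beta_k\,d\mu_k$ given $\mathcal H_{k-1}$. Hence $E^*[q/\int\beta_k\,d\mu_k]\le S$. This ratio bounds $\omega_k(x_k)$ on the event $\beta_k(x_k)\le q$. ∎

**Proof of Theorem 1.** Only the convergence remains. Let $p(z_{k:T})$ be the marginal density of $z_{k:T}$. Taking $q=\sqrt m\,p(z_{k:T})$ in (16) gives

$$\varepsilon_k\le m^{-1/2}+\Pr\big(\beta_k(x_k)>\sqrt m\,p(z_{k:T})\big)\longrightarrow0.\tag{18}$$

Use (14) with $s=0$. Let $m\to\infty$, and then $R\to\infty$. ∎

The same argument has a uniform version. Suppose that $\{|e_T|^2\}$ is uniformly integrable, and that $\max_{T-N<k\le T}\varepsilon_k\to0$ uniformly in $T$. Then (14), with $s=\max(T-N,0)$, gives

$$\limsup_{m\to\infty}\ \sup_T\Delta_{m,T}\le\sup_{T>N}\delta_{T-N,T}.\tag{19}$$

**Proof of Theorem 2.** By stationarity, $\operatorname{tr}P_T$ is nonincreasing, and $\gamma_{T-s}=E|x_T-\varphi_s(x_s)|^2$ depends only on $T-s$. The sequence $\gamma_N$ is nondecreasing, because $\varphi_s(x_s)=E[x_T|x_{1:s},z_{1:T}]$. Since $\delta_{s,T}=\operatorname{tr}P_T-\gamma_{T-s}$, the sequence $\delta_{1,T}$ decreases to a limit, and $\delta_{T-N,T}\le\delta_{1,N+1}$.

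The family $\{|e_T|^2\}$ is uniformly integrable, since $|e_T|^2\le2|x_T|^2+2E[|x_T|^2|z_{1:T}]$. The bound (18) depends only on $m$ and $T-k$. So (19) applies for every $N$, and $\limsup_m\sup_T\Delta_{m,T}\le\delta_\infty$.

For the converse, fix $m$. Let $G_T$ be the event that, at some time $2\le k\le T$, all particles have the same parent. By Lemma 1(i), this happens at each step with conditional probability $\sum_j(W_{k-1}^j)^m\ge m^{1-m}$. So the probability of $G_T$ tends to one.

On $G_T$ the common parent is $I_{k-1}$. Following the parent labels backward identifies $I_1$, and hence $x_1$. Thus $1_{G_T}\varphi_1(x_1)$ is $\mathcal H_T$-measurable. Since $\hat x_T$ is the best such estimator,

$$\operatorname{tr}L_{m,T}\le E^*|x_T-1_{G_T}\varphi_1(x_1)|^2\le\gamma_{T-1}+E^*[|x_T|^21_{G_T^c}].$$

The last term tends to zero, as all $x_T$ have the same law. Therefore $\liminf_T\Delta_{m,T}\ge\delta_\infty$ for every $m$. ∎

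**Proof of Theorem 3.** We use Lemmas 3–5 of the appendix and their notation.

(a) With $u=x_T-c_T$, we have $e_T=u-E[u|z_{1:T}]$. So $\{|e_T|^2\}$ is uniformly integrable. Lemma 3 shows that $\varepsilon_k\to0$ uniformly in $k$ and $T$.

For the two paths in Lemma 4, $E|x_k-x_k'|\le2E|x_k-c_k|$. This and $E|w_k|$ are bounded in $k$. Markov's inequality gives $\Pr(k\text{ is bad})=O(1/D)$, and then $\Pr(\mathcal B)=O(1/D)$, uniformly in $s$ and $T$. In (21), let $N\to\infty$, then $D\to\infty$, then $R\to\infty$. This shows $\sup_{T>N}\delta_{T-N,T}\to0$, and (19) finishes the proof.

(b) Take $\lambda$ and $D$ from Lemma 5, and put $R=2\ell/\lambda$ and $c_k=E[x_k|z_{1:k-1}]$. Lemma 5 gives

$$\Pr(|x_k-c_k|>R)\le C/m,\qquad E(|e_T|^2-R^2)_+\le Ce^{r-\lambda R/2}=C/m.$$

Lemmas 3–5 then give a constant $C_1$ such that

$$\varepsilon_k\le C\ell^{\,n}/m,\qquad \delta_{s,T}\le C\ell^2/m\quad\text{if }T-s\ge C_1\ell.\tag{20}$$

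Insert these bounds in (14), with $s=\max(T-\lceil C_1\ell\rceil,0)$. This gives (10). ∎

**Proof of Theorem 4.** (a) Apply (15) to $F=\min(|\hat x_T-\bar x_T|^2,b)$. By (9), $E^*F\le\Delta_{m,T}$. Now use (10) and (20).

(b) Take $C_2=3C_1$. Let $s$ be the launch time of the filter reported at time $T$, and let $\hat x_T$ be its output. Projection onto a ball is 1-Lipschitz. So for any $y$,

$$|\check x_T-y|\le\min(|\hat x_T-y|,2R)+(|y-c_T|-R)_+.$$

We use $y=\bar x_T$ or $y=\varphi_s(x_s)$. In both cases, Jensen's inequality bounds the mean square of the last term by $E(|x_T-c_T|-R)_+^2\le C/m$.

If $s=1$, then $T\le2N$, and (A2) holds with $a=c_1$ and $r=1+\log K$. Take $y=\bar x_T$ and apply (11) with $b=4R^2$.

If $s>1$, then $N\le T-s<2N$. Take $y=\varphi_s(x_s)$. Given the data, $y$ has mean $\bar x_T$ and is independent of $\check x_T$. Hence

$$E|\check x_T-\bar x_T|^2\le E|\check x_T-y|^2.$$

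Condition on $z_{1:s-1}$. Let $E^\circ$ refer to the model on the times $s,\dots,T$ in which $x_s$ is uniform on $B(c_s,R)$, and let $\bar x_T^\circ$ be its conditional mean. This model satisfies (A1)–(A3) with $r=2\log m$, so that $\ell=3\log m$. The reported filter is its ordinary PF. By (11) and (20),

$$E^\circ\min(|\hat x_T-y|,2R)^2\le2E^\circ\min(|\hat x_T-\bar x_T^\circ|^2,4R^2)+2E^\circ|y-\bar x_T^\circ|^2\le\frac{C(\log m)^{n+3}}m.$$

In the true model, the conditional density of $x_s$ is at most $K$. Given $x_s$, the two models evolve in the same way. So on the event $x_s\in B(c_s,R)$, the true law is at most $CR^n$ times the auxiliary law. The complementary event has probability at most $K/m^2$. Therefore

$$E\min(|\hat x_T-y|,2R)^2\le CR^n(\log m)^{n+3}/m+4KR^2/m^2,$$

which proves (12). ∎

Both parts of (2) can now be assessed by simulation, although neither $\bar x_T$ nor $P_T$ can be computed. Some limits remain. The results are averages over data generated by the model. The constants grow rapidly with the dimension, and we do not claim that the powers of $\log m$ are optimal. Some process noise is needed in general: for deterministic stationary dynamics $\gamma_N=0$, and the limiting gap in Theorem 2 is the whole steady-state error. Rates for process noise of deficient rank are left open.

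## IV. Appendix

### A. Size of the weights

**Lemma 3.** *Assume (A1) and (A2). For any predictor $c_k$ and any $R\ge1$,*

$$\varepsilon_k\le CR^n/m+\Pr(|x_k-c_k|>R).$$

*Proof.* With $\beta_{T+1}=1$,

$$\beta_k(x)=p_k^v(z_k-h_k(x))\int p_k^w(y-f_k(x))\,\beta_{k+1}(y)\,dy.$$

Cover $B(0,R)$ by at most $(3R)^n$ unit balls. Translate them by $c_k$, and call the new centers $a_j$. If $|x-a_j|\le1$, then (A1) and (A2) give

$$\beta_k(x)\le q_j:=(eK)^2e^{-|z_k-h_k(a_j)|/K}\int e^{-|y-f_k(a_j)|/K}\beta_{k+1}(y)\,dy.$$

For each $y$, $\beta_{k+1}(y)$ is a probability density in $z_{k+1:T}$. So $\int q_j\,dz_{k:T}\le C$. Apply (16) with $q=\sum_jq_j$. ∎

### B. Tracking implies forgetting

Let $x'$ be a conditionally independent copy of the state path given $z_{1:T}$. Its noises are $w_k'=x_{k+1}'-f_k(x_k')$ and $v_k'=z_k-h_k(x_k')$. The triple $(x',w',v')$ has the same law as $(x,w,v)$.

Fix $1\le s<T$ and $D>0$, and put $N=T-s$. Call a time $k\in\{s,\dots,T-1\}$ *bad* if

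$$\max(|w_k|,\ |w_k'|,\ |x_k-x_k'|/2)>D.$$

Let $\mathcal B$ be the event that more than $N/2$ times are bad.

**Lemma 4.** *Assume (A1) and (A2), and put $\theta=1-\kappa_{3KD}^2/K^2$. For every $R>0$,*

$$\delta_{s,T}\le2R^2\big(\Pr(\mathcal B)+\theta^{N/2}\big)+2E(|e_T|^2-R^2)_+.\tag{21}$$

The proof exchanges pieces of the two paths, as in cluster swapping [25]. The factors that appear are pathwise analogues of the Birkhoff coefficients used in [26].

*Proof.* Condition on the data. The pair of paths has density proportional to

$$\prod_{k\le T}g_k(z_k|x_k)g_k(z_k|x_k')\prod_{k<T}\alpha_k,\qquad \alpha_k=p_k^w(x_{k+1}-f_k(x_k))\,p_k^w(x_{k+1}'-f_k(x_k')).$$

The reference measure is $\mu_1\otimes\mu_1$ at time 1 and Lebesgue measure afterward.

For $\sigma\in\{\pm1\}^T$, exchange $x_k$ and $x_k'$ at the times with $\sigma_k=-1$. This preserves the reference measure and the product of the observation factors. It leaves $\alpha_k$ unchanged if $\sigma_k=\sigma_{k+1}$, and otherwise replaces it by

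$$\alpha_k'=p_k^w(x_{k+1}-f_k(x_k'))\,p_k^w(x_{k+1}'-f_k(x_k)).$$

Draw $\sigma$ with probability proportional to the density of the exchanged pair. The exchanges form a finite group, so the resulting pair has the original law. Under this draw, the products $\sigma_k\sigma_{k+1}$ are independent, with means $(\alpha_k-\alpha_k')/(\alpha_k+\alpha_k')$. Hence $\sigma_s\sigma_T$ has conditional mean

$$\Pi=\prod_{k=s}^{T-1}\frac{\alpha_k-\alpha_k'}{\alpha_k+\alpha_k'}.$$

Let $Y=(\varphi_s(x_s)-\varphi_s(x_s'))^\top(x_T-x_T')$. Conditional independence gives

$$EY=E|\varphi_s(x_s)-\varphi_s(x_s')|^2=2\delta_{s,T}.$$

The exchange multiplies $Y$ by $\sigma_s\sigma_T$, so $EY=E[Y\Pi]$. By the Cauchy–Schwarz inequality and the symmetry of $\Pi$ in the two paths,

$$\delta_{s,T}\le\tfrac12E[|x_T-x_T'|^2\Pi^2]\le2E[|e_T|^2\Pi^2].$$

At a time that is not bad, all four arguments of $p_k^w$ have norm at most $3KD$. Then $\alpha_k$ and $\alpha_k'$ lie in $[\kappa_{3KD}^2,K^2]$, and the corresponding factor of $\Pi$ has modulus at most $\theta$. So $\Pi^2\le|\Pi|\le1_{\mathcal B}+\theta^{N/2}$. Together with $|\Pi|\le1$ and $|e_T|^2\le R^2+(|e_T|^2-R^2)_+$, this proves (21). ∎

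**Lemma 5.** *Assume (A1)–(A3). There are $\lambda\in(0,1]$ and $D$, depending only on the constants of the system, such that*

$$E\exp\big(\lambda|x_k-E[x_k|z_{1:j}]|\big)\le Ce^r\quad(j\ge k-1),\qquad \Pr(\mathcal B)\le2e^{r-N}.$$

*Proof.* Put $\zeta_i=|w_i|+|v_i|$ and

$$V_k=K\rho^{k-1}|x_1-a|+K\sum_{i<k}\rho^{k-i}\zeta_i.$$

For $0\le t\le1/(2K)$, condition (A2) and convexity give $\log Ee^{t\zeta_i}\le Ct$ and $\log Ee^{t|x_1-a|}\le r$. These variables are independent. So $Ee^{2\lambda V_k}\le Ce^r$ for a small enough $\lambda$.

Take a conditionally independent copy $x'$ of the path given $z_{1:j}$, and let $V_k'$ be its version of $V_k$. For $i\le j$ we have $h_i(x_i)-h_i(x_i')=v_i'-v_i$. Thus (7) gives

$$|x_k-x_k'|\le V_k+V_k'\qquad(k\le j+1).\tag{22}$$

By the Jensen and Cauchy–Schwarz inequalities,

$$Ee^{\lambda|x_k-E[x_k|z_{1:j}]|}\le Ee^{\lambda|x_k-x_k'|}\le Ee^{2\lambda V_k}\le Ce^r.$$

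Now take $j=T$. By (22), at a bad time either $V_k+\zeta_k>D$ or $V_k'+\zeta_k'>D$. So on $\mathcal B$, the sum $\Xi=\sum_{k=s}^{T-1}(V_k+\zeta_k)$ or its copy exceeds $DN/4$.

The sum $\Xi$ is a linear combination of $|x_1-a|$ and the $\zeta_i$. Each coefficient is at most $C$, and the coefficients of the $\zeta_i$ add up to at most $CN$. After decreasing $\lambda$, we get $Ee^{\lambda\Xi}\le e^{r+CN}$. Hence $\Pr(\mathcal B)\le2e^{r+CN-\lambda DN/4}$, and a large $D$ gives the claim. ∎

### C. Complements to the main proof

*Proof of Proposition 1.* Let $Z_m=\sqrt m(\hat x_T-\bar x_T)$. By (4), (9) and the change of measure in Lemma 2(b),

$$m(P_T-L_{m,T})=E[\Lambda_TZ_mZ_m^\top],\qquad m(U_{m,T}-P_T)=E[Z_mZ_m^\top].$$

By (17) and (18), $\Lambda_T\to1$ in probability. By (5), $Z_m$ converges in law to the mixture of the laws $N(0,\Sigma)$ over the data. Fatou's lemma gives the first claim.

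Under the additional assumptions, $\Lambda_T$ is bounded uniformly in $m$. The standard fixed-horizon estimate $E|\hat x_T-\bar x_T|^4=O(m^{-2})$ also holds, with a constant that depends only on $T$ and the assumed bounds [27, Ch. 7]. Both integrands are then uniformly integrable, and both expectations converge to $E\Sigma$. ∎

*The right side of (10) cannot be $C/m$.* Take $n=T=1$. Let $x_1$ have the Laplace law, and let $z_1=x_1+v_1$ with $v_1$ uniform on $[-1,1]$. The central limit theorem for a ratio of sample means gives (5), with

$$\Sigma(z)=\frac{\operatorname{Var}(x_1|z)}{2p(z)}.$$

The conditional variance is a positive constant for $|z|>1$. So $E\Sigma=\frac12\int\operatorname{Var}(x_1|z)\,dz=\infty$, and $m\Delta_{m,1}\to\infty$ by Proposition 1.

*The ordinary PF does not satisfy (12).* Take $x_{k+1}=2x_k+w_k$ and $z_k=x_k+v_k$, with standard normal initial state and noises. This system satisfies (A1)–(A3).

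Let $d_k=x_k-\max_i\xi_k^i$. Let $u_k$ be $|w_k|$ plus the largest modulus of the $m$ noises used to draw the next cloud. Then $d_{k+1}\ge2d_k-u_k$, so

$$x_T-\hat x_T\ge d_T\ge2^{T-1}\Big(d_1-\sum_{k\ge1}2^{-k}u_k\Big).$$

The series is finite and independent of $d_1$, which is unbounded above. The bracket therefore exceeds one with positive probability. Hence $U_{m,T}\to\infty$ as $T\to\infty$ for every $m$, while $L_{m,T}$ satisfies (10).

## References

[1] Liu, Z. and Spall, J. C., "Error estimation for the particle filter," Proc. Conference on Information Sciences and Systems, 2019.

[2] Liu, Z., Wei, S., and Spall, J. C., "Error analysis for the particle filter," Proc. American Control Conference, 2019.

[3] Chan, H. P. and Lai, T. L., "A general theory of particle filters in hidden Markov models and some applications," Ann. Statist., vol. 41, pp. 2877–2904, 2013.

[4] Tichavský, P., Muravchik, C. H., and Nehorai, A., "Posterior Cramér–Rao bounds for discrete-time nonlinear filtering," IEEE Trans. Signal Process., vol. 46, pp. 1386–1396, 1998.

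[5] Tulsyan, A., Huang, B., Gopaluni, R. B., and Forbes, J. F., "A particle filter approach to approximate posterior Cramér–Rao lower bound," arXiv:1307.3283, 2013.

[6] Banerjee, I. and Gurvich, I., "Goggin's corrected Kalman filter: Guarantees and filtering regimes," arXiv:2502.14053, 2025.

[7] Xaver, F., Gerstoft, P., Matz, G., and Mecklenbräuker, C. F., "Analytic sequential Weiss–Weinstein bounds," IEEE Trans. Signal Process., vol. 61, 2013.

[8] Gordon, N., Salmond, D., and Smith, A., "Novel approach to nonlinear/non-Gaussian Bayesian state estimation," IEE Proc. F, vol. 140, pp. 107–113, 1993.

[9] Del Moral, P. and Guionnet, A., "On the stability of interacting processes with applications to filtering and genetic algorithms," Ann. Inst. H. Poincaré Probab. Statist., vol. 37, pp. 155–194, 2001.

[10] van Handel, R., "Uniform time average consistency of Monte Carlo particle filters," Stochastic Process. Appl., vol. 119, pp. 3835–3861, 2009.

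[11] Whiteley, N., "Stability properties of some particle filters," Ann. Appl. Probab., vol. 23, pp. 2500–2537, 2013.

[12] Douc, R., Moulines, E., and Olsson, J., "Long-term stability of sequential Monte Carlo methods under verifiable conditions," Ann. Appl. Probab., vol. 24, pp. 1767–1802, 2014.

[13] "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283, 2026.

[14] Oudjane, N. and Rubenthaler, S., "Stability and uniform particle approximation of nonlinear filters in case of non ergodic signals," Stoch. Anal. Appl., vol. 23, pp. 421–448, 2005.

[15] Heine, K. and Crisan, D., "Uniform approximations of discrete-time filters," Adv. Appl. Probab., vol. 40, pp. 979–1001, 2008.

[16] Douc, R., Gassiat, E., Landelle, B., and Moulines, E., "Forgetting of the initial distribution for nonergodic hidden Markov chains," Ann. Appl. Probab., vol. 20, pp. 1638–1662, 2010.

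[17] Andrieu, C., Doucet, A., and Holenstein, R., "Particle Markov chain Monte Carlo methods," J. R. Stat. Soc. B, vol. 72, pp. 269–342, 2010.

[18] Grosse, R. B., Ghahramani, Z., and Adams, R. P., "Sandwiching the marginal likelihood using bidirectional Monte Carlo," arXiv:1511.02543, 2015.

[19] Saad, F., Cusumano-Towner, M., and Mansinghka, V., "Estimators of entropy and information via inference in probabilistic models," Proc. AISTATS, 2022.

[20] Lim, M. H., Becker, T. J., Kochenderfer, M. J., Tomlin, C. J., and Sunberg, Z. N., "Optimality guarantees for particle belief approximation of POMDPs," J. Artificial Intelligence Res., vol. 77, 2023.

[21] Sontag, E. D. and Wang, Y., "Output-to-state stability and detectability of nonlinear systems," Systems Control Lett., vol. 29, pp. 279–290, 1997.

[22] van Handel, R., "The stability of conditional Markov processes and Markov chains in random environments," Ann. Probab., vol. 37, pp. 1876–1925, 2009.

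[23] Andrieu, C., Lee, A., and Vihola, M., "Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers," Bernoulli, vol. 24, pp. 842–872, 2018.

[24] Chatterjee, S. and Diaconis, P., "The sample size required in importance sampling," Ann. Appl. Probab., vol. 28, pp. 1099–1135, 2018.

[25] Sheffield, S., *Random Surfaces*, Astérisque, vol. 304, 2005.

[26] Atar, R. and Zeitouni, O., "Exponential stability for nonlinear filtering," Ann. Inst. H. Poincaré Probab. Statist., vol. 33, pp. 697–725, 1997.

[27] Del Moral, P., *Feynman–Kac Formulae*, Springer, 2004.
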